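# Polynomial Simulation Effort for Star-Concave Optimization Through a Gaussian Process-Based Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process-based search samples each solution in proportion to its modeled probability of exceeding a threshold. We ask whether this rule can solve high-dimensional problems with polynomially many simulation observations. With exact posterior probabilities it cannot: for certain priors on concave functions of $d$ variables, every threshold rule needs $\exp(\Omega(d^{1/3}))$ observations to reach an optimality gap of order $1/d$. We then construct a Gaussian process whose variance keeps only the uncertainty explained by the location of the optimizer, and we randomize the threshold. Suppose that the feasible region is a convex body, the objective is bounded, Lipschitz and drawn from a known prior, and the noise has bounded variance. The resulting algorithm is globally convergent in expectation. If the objective is concave, or only star-concave, its Bayesian regret after $n$ observations is $O(d^{3/2}\sqrt n)$ up to logarithmic factors. A nonconstructive minimax argument gives the same order without a prior when the outputs are bounded. For adversarial bandit convex optimization, this lowers the power of $d$ in Lattimore's bound from $5/2$ to $3/2$. Our bounds concern simulation effort, not computational overhead.

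*Subject classifications:* optimization via simulation; random search; dimensionality; star-concavity.

## 1. Introduction

In optimization via simulation, a system is tuned by running noisy experiments at chosen values of its decision variables. Staffing, inventory and production models often have dozens of such variables. The way in which the number of experiments grows with the dimension $d$ therefore decides whether an algorithm can be used.

Sun et al. (2014) introduced the Gaussian process-based search (GPS) algorithm. It models the objective by a Gaussian process and samples each solution in proportion to the probability that it beats a threshold. They argued that the process should be judged by the sampling distribution it produces, and that it need not fit the surface well. They also found that performance deteriorates quickly with $d$, and they attributed this to the declining quality of a global metamodel. Later guarantees for related methods are also exponential in $d$. Wang et al. (2025) proved the rate $n^{-1/(d+2)}$, up to logarithms, for a continuous version of GPS. The bound of Wang et al. (2026) for expected improvement with a squared exponential kernel contains the factor $(\log n)^d$.

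These observations raise a question. If the surface need not be fitted, can the GPS sampling rule escape the curse of dimensionality on problems whose surface is too complex to learn? Concave objectives are the natural test. The ideal that the rule imitates, pure adaptive search, needs a number of iterations that is only linear in $d$ (Zabinsky and Smith 1992). However, Thompson sampling can fail on high-dimensional concave problems (Bakhtiari et al. 2025).

Earlier polynomial guarantees can be divided into three classes. We compare them by their regret, the total optimality gap of the $n$ simulated solutions, and we omit logarithmic factors.

- **A fixed concave objective.** Newton-type methods attain regret $d^{3/2}\sqrt n$. See Lattimore and György (2023) and, for constrained problems, Fokkema et al. (2024) and Lattimore (2024).
- **Concave objectives that change arbitrarily over time.** This is adversarial bandit convex optimization. The best bound that we know is $d^{5/2}\sqrt n$ (Lattimore 2020), which builds on Bubeck et al. (2015) and Bubeck and Eldan (2018). Bubeck et al. (2021) conjectured that $d^{3/2}\sqrt n$ is attainable.
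- **Star-concave objectives.** These satisfy the concavity inequality only on segments that end at the optimizer. Lee and Valiant (2016) gave a polynomial algorithm for essentially noise-free evaluations. We know of no regret bound of order $\mathrm{poly}(d)\sqrt n$ for noisy evaluations.

In this paper we show that one GPS-type algorithm attains Bayesian regret $d^{3/2}\sqrt n$ in all three classes, for every prior on bounded Lipschitz objectives (Theorem 2). It also tolerates relative perturbations of the optimality gap of order $1/d$, up to a logarithm. No algorithm can tolerate substantially more (Proposition 4). Without any concavity, the same algorithm still has an expected optimality gap of order $n^{-1/(d+2)}$ (Theorem 1). A minimax argument removes the prior for bounded outputs and gives the conjectured adversarial upper bound (Theorem 3).

The model has to be chosen with care. The exact posterior yields a bad sampling distribution for every threshold rule (Proposition 1). Our model discards all uncertainty that is unrelated to the location of the optimizer. Thus, the view of Sun et al. (2014) holds in a strong form: a faithful model of the surface can be worse for search than a deliberately incomplete one.

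Several ingredients are borrowed. The variance function and the accounting of information come from Russo and Van Roy (2016, 2018). Takeno et al. (2024) used a sampled optimal value as an improvement threshold. The grouping of optimal values and the minimax step follow Bubeck et al. (2015), Bubeck and Eldan (2018) and Lattimore (2020). Lee and Valiant (2016) averaged the logarithm of the gap over Gaussian distributions, and Bubeck et al. (2021) compared a distribution with its contraction toward the optimizer. The main new ingredient is Proposition 2, a geometric inequality that requires no concavity of the posterior mean.

Section 2 states the problem and shows the failure of the exact posterior. Section 3 constructs the sampling distribution, and §4 presents the algorithm and its guarantees. Section 5 gives two examples, and §6 concludes. The appendices prove Propositions 1 and 2.

## 2. Desired Properties of a Sampling Distribution in High Dimensions

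### 2.1. The Problem

We consider

$$\max_{x\in\Omega} g(x):=\mathrm E[G(x)], \tag{1}$$

where $\Omega\subset\mathbb R^d$ is convex and compact with nonempty interior. We write vol for Lebesgue measure normalized so that $\mathrm{vol}(\Omega)=1$. Let $\|\cdot\|$ be any norm in which $\Omega$ has diameter at most 1, and let $|\cdot|$ be the Euclidean norm.

We allow the objective to change between iterations. An *instance* consists of functions $g_1,\dots,g_n$, a benchmark solution $\xi\in\Omega$, and the distributions of the simulation outputs. It is drawn from a known prior on a standard Borel space. In iteration $k$, an algorithm chooses $x_k$ from its past observations and independent randomness, and it observes $G_k$. Its regret is

$$R_n=\mathrm E\sum_{k=1}^n\,[g_k(\xi)-g_k(x_k)].$$

Problem (1) is the *stationary case*, in which every $g_k$ equals $g$ and $\xi$ maximizes $g$. We then write $g^*=g(\xi)$.

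**Condition 1.** Each $g_k$ maps $\Omega$ into $[0,1]$ and is $L$-Lipschitz in $\|\cdot\|$, where $L\ge1$. Given the instance, the past and $x_k$, the output $G_k$ has mean $g_k(x_k)$ and variance at most 1.

**Condition 2.** There are constants $\kappa\ge1$ and $\zeta\ge0$ such that, for all $k$, $x\in\Omega$ and $\lambda\in[0,1]$,

$$g_k\big((1-\lambda)x+\lambda\xi\big)-g_k(x)\ \ge\ \Big(\frac\lambda\kappa-\zeta\Big)\big[g_k(\xi)-g_k(x)\big].$$

Concave functions satisfy Condition 2 for every $\xi$, with $\kappa=1$ and $\zeta=0$. In the stationary case, the condition also covers the following objectives.

- Star-concave functions correspond to $\kappa=1$ and $\zeta=0$. Their level sets need not be convex.
- Quasar-concave functions (see Hinder et al. 2020) correspond to $\zeta=0$. An example is $\phi\circ h$ with $h$ concave and $1/\kappa\le\phi'\le1$.
- If $h$ satisfies the condition with parameters $(\kappa,0)$, then any $g$ with $h^*-h\le g^*-g\le(1+\zeta)(h^*-h)$ satisfies it with $(\kappa,\zeta)$. Such a function may have many local optima.

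Throughout the paper, $n\ge4$, $\epsilon=1/n$ and $\ell=\log(nL)$, so that $\ell>1$. The letter $C$ denotes absolute constants. The symbols $\mathrm E^*$ and $\Pr^*$ denote conditioning on all completed iterations.

We use two elementary facts for $0<r\le1$. First, $\Omega$ can be partitioned into at most $(1+4/r)^d$ Borel sets of diameter at most $r$. Second, for $x\in\Omega$, the set $(1-r)x+r\Omega$ lies in $\Omega$, has volume $r^d$, and is within distance $r$ of $x$.

### 2.2. Why an Exact Model Is Not Enough

Given a model $Y$ of the objective and a threshold $c$, the GPS sampling density is

$$f(x\mid c)=\frac{\Pr^*\{Y(x)>c\}}{\int_\Omega\Pr^*\{Y(x')>c\}\,\mathrm{vol}(dx')}. \tag{2}$$

The most faithful choice is to give $Y$ the posterior distribution of $g$. The next proposition, proved in Appendix A, shows that this choice can fail even without noise.

**Proposition 1.** *Let $b\ge4$ be an integer and let $d=b^3+1$. There is a stationary problem with exact outputs and a prior on concave functions, satisfying Condition 1 with $L=4$, that has the following property. Suppose that every solution is sampled from (2) with the exact posterior as the model. The thresholds may be chosen adaptively and at random, provided that (2) is defined. If $n\le e^{b/8}/6$, then any solution reported after $n$ observations has an expected optimality gap of at least $1/(2d+4)$.*

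In this example the surface has exponentially many features that are irrelevant to the optimizer, and the search keeps examining them. This suggests that a variance function should have two properties:

- its sum over the simulated solutions should be polynomial in $d$, however complex the surface is;
- it should be large relative to the distance below the threshold, on a set whose volume is not too small.

## 3. Gaussian Process-Based Sampling Distribution

### 3.1. Construction of the Gaussian Process

Partition $\Omega$ into at most $(1+4Ln^2)^d\le e^{4d\ell}$ cells of diameter at most $\epsilon^2/L$. Choose a point $\theta_i$ in cell $i$, and let $J$ be the index of the cell that contains $\xi$. In iteration $k$, define

$$w_i=\Pr{}^*\{J=i\},\qquad m_i(x)=\mathrm E^*[g_k(x)\mid J=i],\qquad v_i=\mathrm E^*[g_k(\xi)\mid J=i].$$

Indices with $w_i=0$ are ignored. Let

$$m(x)=\sum_iw_im_i(x),\qquad s^2(x)=\sum_iw_i[m_i(x)-m(x)]^2,\qquad m^*=\max_{x\in\Omega}m(x).$$

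Thus, $m$ is the posterior mean, and $s^2$ is the part of the posterior variance that is explained by $J$. With independent standard normal variables $Z_i$ and a parameter $\sigma>0$, our model is

$$Y(x)=m(x)+\sigma\sum_i\sqrt{w_i}\,[m_i(x)-m(x)]\,Z_i. \tag{3}$$

It is a Gaussian process with mean $m(x)$ and variance $\sigma^2s^2(x)$.

On the event $\{J=i\}$ we have $L\|\xi-\theta_i\|\le\epsilon^2$. Hence, Condition 1 gives

$$m_i(x)\ge v_i-L\|x-\theta_i\|-\epsilon^2. \tag{4}$$

Condition 2 is linear in $g_k$, so the two conditions together give

$$m_i\big((1-\lambda)x+\lambda\theta_i\big)-m_i(x)\ \ge\ \Big(\frac\lambda\kappa-\zeta\Big)[v_i-m_i(x)]-\epsilon^2. \tag{5}$$

### 3.2. The Key Property of the Variance Function

For $a\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$, let

$$S_a=\{i:\ m^*+a<v_i\le m^*+2a\},\qquad q_a=\sum_{i\in S_a}w_i,\qquad u_a(x)=m^*+2a-m(x).$$

The set $S_a$ collects the scenarios in which the benchmark exceeds the best posterior mean by about $a$. It is empty if $a\ge1$, so at most $3\ell$ of these sets are nonempty. Put

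$$K=2^{17}\kappa d\ell^2.$$

**Proposition 2.** *Suppose that Conditions 1 and 2 hold, $\zeta\le2^{-12}/(\kappa d\ell)$ and $n\ge2K$. If $q_a>0$, then*

$$\mathrm{vol}\big\{x\in\Omega:\ u_a(x)\le K s(x)/\sqrt{q_a}\big\}\ \ge\ e^{-132\kappa d\ell}.$$

The proof is in Appendix B, and its idea is as follows. We lift $\Omega$ to a cone in $\mathbb R^{d+1}$, where a move toward $\theta_i$ becomes a translation. We then choose the normal distribution that best trades a small average of $\log u_a$ against a large spread. By optimality, stretching this distribution in any direction has a cost of order $1/(\kappa d\ell)$. By (5), however, scenario $i$ regards a stretch toward $\theta_i$ as free. Hence, every $m_i$ with $i\in S_a$ must differ from $m$ under one common distribution, which forces $s$ to be large.

## 4. Gaussian Process-Based Search with Optimizer Variance

### 4.1. The Algorithm

We call the following procedure the optimizer-variance GPS (OV-GPS) algorithm.

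**OV-GPS Algorithm**

*Step 0.* Fix the budget $n$, the partition of §3.1, and any $\sigma$ with $0<\sigma^2\le d$, for example $\sigma=1$. Set $k=1$.

*Step 1.* Compute $w_i$, $m_i$ and $v_i$ from the posterior, and form the process (3).

*Step 2.* Draw an index $I$ with probabilities $w_i$, and set $c=v_I-2\epsilon$.

*Step 3.* Sample $x_k$ from (2) and take one observation $G_k$.

*Step 4.* If $k<n$, increase $k$ by one and return to Step 1. Otherwise stop. In the stationary case, report a maximizer $\hat x_n$ of the final posterior mean.

The algorithm does not use $\kappa$ or $\zeta$. Step 3 is always well defined. Indeed, (4) gives $m_I(x)>c$ near $\theta_I$, and at each such $x$ either $s(x)>0$ or $m(x)=m_I(x)>c$. Step 3 can be carried out by proposing uniform solutions and accepting them with probability $\Pr^*\{Y(x)>c\}$.

### 4.2. Convergence of the Algorithm

We need three lemmas. For a threshold $c$, let $z(x)=[c-m(x)]^+/s(x)$ if $s(x)>0$, and let $z(x)=0$ otherwise.

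**Lemma 1.** *Suppose that $c-m(x)<z_0s(x)$ on a set of volume at least $e^{-\beta}$, where $z_0\ge0$. If $X$ has density (2) under model (3), then $c-m(X)\le z(X)s(X)$ with probability 1, and*

$$\mathrm E[z(X)^2]\le2z_0^2+2\sigma^2(\beta+2).$$

PROOF. Let $p(x)=\Pr^*\{Y(x)>c\}$. If $s(x)=0$, then $p(x)>0$ only when $m(x)>c$. This gives the first claim.

For $t\ge0$, the standard normal tail satisfies $e^{-t^2-2}\le\bar\Phi(t)\le e^{-t^2/2}$. Hence, $p\le\exp(-z^2/2\sigma^2)$ everywhere, and $\int p\,d\mathrm{vol}\ge\exp(-\beta-2-z_0^2/\sigma^2)$. By Jensen's inequality,

$$\frac{\mathrm E[z(X)^2]}{2\sigma^2}\le\mathrm E\log\frac1{p(X)}\le\log\mathrm E\frac1{p(X)}\le-\log\int p\,d\mathrm{vol}\le\beta+2+\frac{z_0^2}{\sigma^2}.\qquad\square$$

Write $s_k$ and $z_k$ for the values of $s(x_k)$ and $z(x_k)$ in iteration $k$.

**Lemma 2.** *Under Condition 1, $\sum_{k=1}^n\mathrm E[s_k^2]\le32d\ell$.*

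PROOF. Given the past, the pair $(I,x_k)$ is independent of the instance. Condition on the past and on this pair. Let $P_i$ be the distribution of $G_k$ given $J=i$, and let $P=\sum_iw_iP_i$. Their means are $m_i(x_k)$ and $m(x_k)$, and their second moments are at most 2. By the Cauchy–Schwarz inequality,

$$[m_i(x_k)-m(x_k)]^2\le\int y^2\big(\sqrt{dP_i}+\sqrt{dP}\big)^2\int\big(\sqrt{dP_i}-\sqrt{dP}\big)^2\le8\,\mathrm{KL}(P_i\,\|\,P),$$

because the last integral is at most the Kullback–Leibler divergence. Averaging shows that $\mathrm E[s_k^2]$ is at most 8 times the conditional mutual information between $J$ and the data of iteration $k$, given the past. By the chain rule, these terms sum to at most the entropy of $J$, which is at most $4d\ell$. □

In the stationary case, let $\Delta_k$ be the value of $\mathrm E^*[g^*]-\max_x\mathrm E^*[g(x)]$ after $k$ iterations.

**Lemma 3.** *In the stationary case, under Condition 1,*

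$$\mathrm E[g^*-g(\hat x_n)]=\mathrm E[\Delta_n]\le\frac1n\sum_{k=1}^n\mathrm E[\Delta_{k-1}]\le\frac{R_n}n.$$

PROOF. The posterior mean at each $x$ is a martingale, so its maximum over $x$ is a submartingale. Hence, $\mathrm E[\Delta_k]$ is nonincreasing. Moreover, the conditional expected regret of iteration $k$ is at least $\Delta_{k-1}$. □

Our first theorem shows that the algorithm is globally convergent without Condition 2.

**Theorem 1.** *In the stationary case, for every prior satisfying Condition 1, the OV-GPS algorithm has*

$$\mathrm E[g^*-g(\hat x_n)]\le\big(66L+57\sqrt d\,\ell\big)\,n^{-1/(d+2)}.$$

PROOF. Let $\delta=33Ln^{-1/(d+2)}$, so that $\delta\ge\epsilon$. We may assume that $\delta\le1$. Put $r=\delta/(8L)$, and partition $\Omega$ into at most $(33L/\delta)^d$ regions of diameter at most $r$.

Fix iteration $k$, and call $i$ *large* if $v_i-m^*>2\delta$. A large index belongs to some $S_a$ with $a>\delta$. Group the large indices by their value of $a$ and by the region that contains $\theta_i$. There are at most $3\ell(33L/\delta)^d$ groups.

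Consider a group of total probability $q$, and let $i$ be a member. For $x\in(1-r)\theta_i+r\Omega$ and every member $j$, Equation (4) gives

$$m_j(x)\ge v_j-2rL-\epsilon^2\ge v_j-\delta/2\ge m^*+a/2.$$

Therefore, $m_j(x)-m(x)\ge u_a(x)/4$, and so $u_a(x)\le4s(x)/\sqrt q$. When $I=i$, we have $c-m<u_a$. Lemma 1 then applies with $z_0=4/\sqrt q$ and $\beta=d\log(1/r)\le3d\ell$. Summing over the groups,

$$\mathrm E^*[z_k^2;\ I\text{ large}]\le96\ell(33L/\delta)^d+10d^2\ell\le100\,\ell\,n^{d/(d+2)}.$$

If $I$ is large, then $v_I-m^*\le2\epsilon+c-m(x_k)\le2\delta+z_ks_k$. Hence,

$$\Delta_{k-1}=\sum_iw_i(v_i-m^*)\le2\delta+\mathrm E^*[z_ks_k;\ I\text{ large}].$$

Average over $k$, and apply the Cauchy–Schwarz inequality with Lemmas 2 and 3. The expected gap is at most $2\delta+\sqrt{3200d}\,\ell\,n^{-1/(d+2)}$. □

The next theorem is our main result.

**Theorem 2.** *For every prior satisfying Conditions 1 and 2 with $\zeta\le2^{-12}/(\kappa d\ell)$, the OV-GPS algorithm has*

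$$R_n\le C\,\kappa\,d^{3/2}\sqrt n\,\log^3(nL).$$

*In the stationary case, it also has $\mathrm E[g^*-g(\hat x_n)]\le C\kappa d^{3/2}\log^3(nL)/\sqrt n$.*

PROOF. If $n<2K$, then $R_n\le n\le\sqrt{2Kn}$, and the bound holds. Suppose that $n\ge2K$, and fix iteration $k$.

If $v_I\le m^*+\epsilon$, then $c\le m^*-\epsilon$. Because $m$ is $L$-Lipschitz, $m>c$ on a set of volume at least $(\epsilon/2L)^d$. Lemma 1 applies with $z_0=0$ and $\beta=2d\ell$.

Otherwise, $I\in S_a$ for some $a$, and $c-m<u_a$. By Proposition 2, Lemma 1 applies with $z_0=K/\sqrt{q_a}$ and $\beta=132\kappa d\ell$.

The event $\{I\in S_a\}$ has conditional probability $q_a$, and $\sigma^2\le d$. Therefore,

$$\mathrm E^*[z_k^2]\le\sum_{a:\,q_a>0}q_a\frac{2K^2}{q_a}+2d(132\kappa d\ell+2)\le7K^2\ell.$$

Given the past, $x_k$ is independent of the instance. Thus,

$$\mathrm E^*[g_k(\xi)-g_k(x_k)]=\mathrm E^*[v_I-m(x_k)]\le2\epsilon+\mathrm E^*[z_ks_k].$$

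Summing over $k$ and using the Cauchy–Schwarz inequality and Lemma 2, we obtain

$$R_n\le2+\sqrt{7K^2\ell n}\,\sqrt{32d\ell}\le2+15K\ell\sqrt{dn}.$$

This proves the first claim. The second follows from Lemma 3. □

### 4.3. Guarantees Without a Prior

Because Theorem 2 holds for every prior, it yields guarantees for individual instances.

**Theorem 3.** *Suppose that each output $G_k$ lies in $[0,1]$ and has conditional mean $g_k(x_k)$. Fix $\Omega$ and $n$.*

*(i) Fix also the norm, $L$, $\kappa$ and $\zeta\le2^{-12}/(\kappa d\ell)$. There is a randomized algorithm whose regret is at most $C\kappa d^{3/2}\sqrt n\log^3(nL)$ on every instance that satisfies Conditions 1 and 2.*

*(ii) There is a randomized algorithm such that, for every sequence of concave functions $g_1,\dots,g_n:\Omega\to[0,1]$ fixed in advance,*

$$\sup_{\xi\in\Omega}\ \mathrm E\sum_{k=1}^n[g_k(\xi)-g_k(x_k)]\le C\,d^{3/2}\sqrt n\,\log^3n.$$

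PROOF. (i) Replace each output by a Bernoulli variable whose success probability is that output. We may then assume that $G_k$ is Bernoulli with mean $g_k(x_k)$.

Take any finitely supported prior, and run OV-GPS. Whenever it requests $x_k$, simulate instead the point $\theta_i$ of the cell that contains $x_k$. Each mean changes by at most $n^{-2}$. The two runs can therefore be coupled so that their outputs agree with probability at least $1-1/n$, and the regret increases by at most 3.

The modified algorithm is a mixture of deterministic strategies that use only the points $\theta_i$ and binary outputs. There are finitely many such strategies. Let $B$ be the bound of Theorem 2 plus 3. By von Neumann's minimax theorem, for every finite set of instances, some mixture has regret at most $B$ on all of them. The mixtures that meet this bound on a given instance form a closed subset of a compact simplex. By the finite intersection property, one mixture meets it on every instance.

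(ii) We may assume that $d\le n$, because the regret is at most $n$. By John's theorem (see Ball 1997), we may choose coordinates so that $\mathbb B\subset\Omega\subset d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball.

Let $\Omega'=(1-\epsilon)\Omega$. Then $\Omega'+\epsilon\mathbb B\subset\Omega$, so a concave function from $\Omega$ to $[0,1]$ is $n$-Lipschitz on $\Omega'$ in the Euclidean norm. Part (i) applies on $\Omega'$ with the norm $|\cdot|/(2d)$ and with $L=2dn$, $\kappa=1$ and $\zeta=0$. Finally, concavity gives $g_k((1-\epsilon)\xi)\ge g_k(\xi)-\epsilon$. Hence, restricting the benchmark to $\Omega'$ costs at most 1. □

**Remark 1.** Part (ii) also covers a class of discrete problems. Suppose that $g$ is $L^\natural$-concave on the integer points of a box with integer vertices. Its piecewise linear extension $\mathrm E[g(\lfloor x+U\mathbf 1\rfloor)]$, with $U$ uniform on $[0,1)$, is concave (Murota 2003). One observation at the rounded solution is unbiased for this extension. For outputs in $[0,1]$, the bound therefore holds regardless of the size of the box.

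### 4.4. Stopping Criterion

In the stationary case, we may stop at the first $k\le n$ with $\Delta_k\le\alpha$ and report a maximizer of the posterior mean. Its posterior expected gap is then at most $\alpha$. By Markov's inequality, the criterion is met within the budget with probability at least $1-\mathrm E[\Delta_n]/\alpha$. Under the assumptions of Theorem 2, any fixed probability below 1 is reached with a budget of order $\kappa^2d^3/\alpha^2$, up to logarithmic factors.

## 5. Examples

### 5.1. The Effect of the Variance Function

Proposition 1 concerns exact posterior probabilities. It also does not suffice to keep our algorithm and use the full posterior variance.

**Proposition 3.** *Let $d\ge52$, $16d\le n\le2^{d-1}$ and $\sigma\ge1$. Modify OV-GPS by replacing $s^2(x)$ with the posterior variance of $g(x)$. There is a stationary concave problem with exact outputs, satisfying Condition 1 with $L=d+1$, on which the modified algorithm has $R_n\ge n/8$.*

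PROOF. Let $\Omega=[-1,1]^d$ with the norm $\|\cdot\|_\infty/2$. For independent fair bits $\omega(e)\in\{0,1\}$, let

$$g(x)=1-\tfrac12\|x\|_\infty-\tfrac12\sum_{e\in\{-1,1\}^d}\omega(e)\,(e^{\mathrm T}x-d+1)^+.$$

The corners $\{e^{\mathrm T}x>d-1\}$ are disjoint, and each observation reveals at most one bit. The optimizer is 0, so $c=1-2/n$.

Outside the unvisited corners, the variance is zero. There, the numerator of (2) is the indicator of $\{\|x\|_\infty<4/n\}$, a set of Lebesgue measure at most $(2d)^{-d}$.

In an unvisited corner, the set $\{e^{\mathrm T}x\ge d-1/2\}$ has Lebesgue measure $2^{-d}/d!$. The posterior standard deviation on this set is at least $1/8$, so the numerator is at least $\bar\Phi(8)$. At least $2^{d-1}$ corners are unvisited. They contribute at least $\bar\Phi(8)d^{-d}/2\ge(2d)^{-d}$ to the Lebesgue integral of the numerator.

Hence, each sample falls in a corner with probability at least $1/2$. Its gap is then at least $1/4$. □

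### 5.2. The Effect of Ruggedness

Theorem 2 allows $\zeta$ of order $1/(d\log n)$ when $\kappa$ and $L$ are constant. The next proposition shows that order $(\log n)/d$ is already too large. Its construction follows the concentration arguments of Singer and Vondrák (2015) and Risteski and Li (2016).

**Proposition 4.** *Let $0<\zeta\le1$ and $n+1\le e^{\zeta d/24}/4$. There is a stationary problem with exact outputs, satisfying Conditions 1 and 2 with $L=2$, $\kappa=1$ and this $\zeta$, on which every algorithm has an expected optimality gap of at least $\sqrt\zeta/21$ after $n$ observations.*

PROOF. Let $\Omega=\mathbb B$ with the norm $|\cdot|/2$. Let $\xi$ be uniform on the unit sphere, and let $\alpha^2=\zeta/12$. Define

$$h_0(x)=|x|+\alpha,\qquad h_1(x)=|x-(\xi^{\mathrm T}x)\xi|+\alpha(1-\xi^{\mathrm T}x).$$

Let $h$ be the pointwise median of $(1-3\alpha^2)h_1$, $h_0$ and $(1+3\alpha^2)h_1$. Then $g=1-h/3$ satisfies Condition 1. The function $h_1$ is convex and nonnegative, and it vanishes at $\xi$. Hence,

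$$h\big((1-\lambda)x+\lambda\xi\big)\le\frac{1+3\alpha^2}{1-3\alpha^2}(1-\lambda)h(x)\le(1-\lambda+\zeta)h(x),$$

which is Condition 2.

If $|\xi^{\mathrm T}x|\le\alpha|x|$, then $|h_1(x)-h_0(x)|\le2\alpha^2h_0(x)$, and so $h(x)=h_0(x)$. For a fixed $x$, this fails with probability at most $2e^{-d\alpha^2/2}$, by the spherical cap bound (Ball 1997).

Fix the randomness of the algorithm, and run it on $1-h_0/3$. This gives $n$ simulated solutions and one reported solution, none of which depends on $\xi$. With probability at least $1/2$, we have $h=h_0$ at all of them. The run on $g$ is then identical, and its gap is at least $\alpha/3$. Finally, $\alpha/6\ge\sqrt\zeta/21$. □

## 6. Conclusions

We have shown that the GPS sampling rule can solve concave and star-concave problems with polynomial simulation effort. It does so when its threshold is randomized and its variance measures only the uncertainty explained by the optimizer. Exact posterior probabilities and the full posterior variance can both fail. The analysis also gives regret $d^{3/2}\sqrt n$, up to logarithms, for adversarial bandit convex optimization.

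Three questions remain open. First, we have not bounded the cost of computing the posterior or of sampling from (2), and Theorem 3 is an existence result. Second, our results do not determine the optimal power of $d$. Linear objectives show that it is at least 1 (Dani et al. 2008). Third, general integer feasible sets are not covered beyond Remark 1.

## Appendix A. Proof of Proposition 1

*The prior.* Write $x=(x_0,y_1,\dots,y_{b^2})$ with $y_j\in\mathbb R^b$. Let $\Omega$ be defined by $|x_0|\le1$ and $\|y_j\|_1\le2$ for all $j$. Let $\vartheta\in\{-1,1\}$ and the bits $\omega_j(e)\in\{0,1\}$, for $e\in\{-1,1\}^b$, be independent and uniform. For $y\in\mathbb R^b$, put

$$N_j(y)=\|y\|_1-\omega_j(\operatorname{sgn}y)\min_l|y^{(l)}|.$$

This function is convex, because it is the maximum of $\max_l\sum_{l'\ne l}|y^{(l')}|$ and of the linear functions $e^{\mathrm T}y$ with $\omega_j(e)=0$. Let $N(x)=\max_jN_j(y_j)$, and let

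$$\tilde g(x)=\min\{\vartheta x_0,\ d(1-N(x))-1\}.$$

Then $\tilde g$ is concave, takes values in $[-d-1,1]$, and has maximum 1. The objective $g=(\tilde g+d+1)/(d+2)$ is 4-Lipschitz in the norm $\max\{|x_0|/2,\max_j\|y_j\|_1/4\}$. We work with $\tilde g$.

*The posterior.* Call a sample a *miss* if $N(x)>1$, or equivalently if its output is below $-1$. A miss reveals exactly the value of $N(x)$. The sample has a density, so almost surely the $2b^2$ possible values of the numbers $N_j(y_j)$ are distinct. The output therefore identifies the maximizing block and the relevant bit of that block. For each other block, it says only that $N_j(y_j)$ is smaller, which either fixes one bit or imposes no restriction.

Hence, as long as all samples are misses, each sample fixes at most one bit per block. The remaining bits and $\vartheta$ stay independent and uniform. Because $n\le2^{b-1}$, at least half of the bits of every block remain free.

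*The probability of a miss.* Suppose that all samples so far are misses, and let $p_j(y)=\Pr^*\{N_j(y)<1\}$. Normalize Lebesgue measure on $\mathbb R^b$ so that $\{\|y\|_1<1\}$ has measure 1.

The set $\{\|y\|_1-\min_l|y^{(l)}|<1\}$ has measure $b/(b-1)$. To see this, recall that the volume of the unit ball of a norm $\nu$ is proportional to $\int e^{-\nu}$. The ratio of the two volumes is therefore $\mathrm E[e^M]=b/(b-1)$, where $M$ is the minimum of $b$ independent standard exponential variables.

The difference of the two sets is divided equally among the orthants, and $p_j=1/2$ on each piece whose bit is free. Thus, $\int p_j(1-p_j)\ge1/[8(b-1)]$ and $\int p_j\le b/(b-1)$. It follows that

$$\int p_j^2\le\Big(1-\frac1{8b}\Big)\int p_j.$$

Density (2) is defined only if $c<1$. Put $r=1-(c+1)/d>1-2/d$. Then

$$\Pr{}^*\{\tilde g(x)>c\}=\Pr{}^*\{\vartheta x_0>c\}\prod_jp_j(y_j/r).$$

Therefore, the next sample fails to be a miss with probability

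$$\prod_{j=1}^{b^2}\frac{\int p_j(y/r)\,p_j(y)\,dy}{\int_{\|y\|_1\le2}p_j(y/r)\,dy}.$$

Each $p_j$ vanishes outside $\{\|y\|_1\le4/3\}$. If $r\le3/2$, the denominator equals $r^b\int p_j$. By the Cauchy–Schwarz inequality, the numerator is at most $r^{b/2}\int p_j^2$. The product is then at most $r^{-(d-1)/2}e^{-b/8}\le3e^{-b/8}$. If $r>3/2$, every factor is at most $(2/3)^b$, and the same bound holds.

*Conclusion.* All $n$ samples are misses with probability at least $1-3ne^{-b/8}\ge1/2$. On this event $\vartheta$ is still uniform, so any reported solution has $\mathrm E^*[\tilde g]\le\mathrm E^*[\vartheta]\,x_0=0$. The expected gap is at least $1/2$ for $\tilde g$, and hence at least $1/(2d+4)$ for $g$. □

## Appendix B. Proof of Proposition 2

Rescale the coordinates so that $\Omega$ has Lebesgue measure 1. Write $u=u_a$, $q=q_a$, $D=d+1$ and $\tau=1/(16\kappa D)$. Because $S_a$ is nonempty, $m^*+a<1$. Hence, for $i\in S_a$,

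$$2\epsilon\le2a\le u\le2,\qquad u/2\le v_i-m\le u. \tag{6}$$

All probabilities in this appendix refer to auxiliary normal variables. The posterior is held fixed.

**Step 1: Lifting to a cone.** For $y=(y_0,\bar y)\in\mathbb R\times\mathbb R^d$ with $y_0>0$, let $\psi(y)=\bar y/y_0$. Define the convex cone $\mathcal C=\{y:y_0>0,\ \psi(y)\in\Omega\}$. For $y\in\mathcal C$ and $x=\psi(y)$, let

$$W(y)=\log\frac{u(x)}{2\epsilon}\in[0,\ell],\qquad\rho_i(y)=\min\Big\{1,\frac{|m_i(x)-m(x)|}{u(x)}\Big\}.$$

Outside $\mathcal C$, let $W=40\ell$ and $\rho_i=0$. Put $e_i=(1,\theta_i)$.

We claim that, for $i\in S_a$, $y\in\mathcal C$, $t\ge0$ and $\lambda=t/(y_0+t)$,

$$W(y+te_i)-W(y)\le-\frac\lambda{2\kappa}+\zeta+\epsilon+4\ell\,[\rho_i(y)+\rho_i(y+te_i)]. \tag{7}$$

The point $y+te_i$ lies in $\mathcal C$, and its image under $\psi$ is $x'=(1-\lambda)x+\lambda\theta_i$. Write $\rho=\rho_i(y)$ and $\rho'=\rho_i(y+te_i)$. If either exceeds $1/2$, the right-hand side of (7) is at least $\ell$, and the claim holds.

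Otherwise, put $\gamma=\lambda/\kappa-\zeta$. By (5) and (6),

$$
\begin{aligned}
(1-\rho')u(x')&\le m^*+2a-m_i(x')\\
&\le u(x)-\gamma[v_i-m(x)]+(1-\gamma)[m(x)-m_i(x)]+\epsilon^2\\
&\le u(x)\Big[1-\frac\lambda{2\kappa}+\zeta+2\rho+\epsilon\Big].
\end{aligned}
$$

Taking logarithms and using $-\log(1-\rho')\le2\rho'$ gives (7).

**Step 2: An optimal normal distribution.** Call a nondegenerate normal vector $V\sim N(\mu,\Sigma)$ in $\mathbb R^D$ *admissible* if $\Pr\{V\in\mathcal C\}\ge2/3$. This implies that $\mu_0>0$. Define

$$H(V)=\log\frac{\det(2\pi\Sigma)^{1/2}}{\mu_0^D},\qquad F(V)=\mathrm E[W(V)]-\tau H(V).$$

Admissibility, $H$ and $F$ are unchanged when $V$ is multiplied by a positive constant.

If $\mu_0=1$, the density of $V$ is at most $e^{-H(V)}$. Hence, for measurable $A\subset\Omega$ and $r>0$,

$$\Pr\{V\in\mathcal C,\ \psi(V)\in A,\ V_0\le r\}\le e^{-H(V)}r^D\,\mathrm{vol}(A). \tag{8}$$

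By symmetry, $\Pr\{V_0>2\}=\Pr\{V_0<0\}\le\Pr\{V\notin\mathcal C\}$. Thus, an admissible $V$ with $\mu_0=1$ gives probability at least $1/3$ to the bounded set $\mathcal C\cap\{y_0\le2\}$. By (8) with $A=\Omega$, every admissible $V$ has $H(V)\le\log(3\cdot2^D)\le2D$.

We next exhibit an admissible vector with a small value of $F$. By John's theorem, $\Omega$ contains an ellipsoid $x^\circ+Q\mathbb B$ of volume at least $d^{-d}$, so $|\det Q|\ge(2d)^{-d}$. With independent $V_0\sim N(1,1/100)$ and $Z\sim N(0,I_d)$, let

$$V=V_0\,(1,x^\circ)+\big(0,\ QZ/(10\sqrt d)\big).$$

This vector lies in $\mathcal C$ when $V_0\ge1/2$ and $|Z|\le5\sqrt d$, an event of probability at least $0.95$. Hence, $\mathrm E[W(V)]\le3\ell$. Because $d\le n$,

$$H(V)\ge-D\log10-\tfrac32d\log d\ge-4D\ell.$$

Therefore, $F(V)\le3.25\ell$.

Now consider any admissible $V$ with $F(V)\le3.25\ell$. Since $W\ge0$ and $\tau H(V)\le1/8$, it satisfies

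$$\Pr\{V\notin\mathcal C\}\le0.1,\qquad H(V)\ge-4\ell/\tau. \tag{9}$$

After normalizing to $\mu_0=1$, these vectors have bounded means and covariances, because they give probability at least $1/3$ to a fixed bounded set. By (9), their covariance determinants are bounded away from zero. Both $F(V)$ and $\Pr\{V\in\mathcal C\}$ are continuous in $(\mu,\Sigma)$ for nondegenerate $\Sigma$. By compactness, $F$ attains its minimum over the admissible vectors.

From now on, $V$ is a minimizer with $\mu_0=1$. It satisfies (9). In particular, $\Pr\{V_0<0\}\le0.1$, which implies that $\mathrm{Var}(V_0)\le1$.

**Step 3: Stretching toward $\theta_i$.** Fix $i\in S_a$, and define $t_0>0$ by $t_0^2\,e_i^{\mathrm T}\Sigma^{-1}e_i=1$. The first coordinate of $e_i$ is 1, so the Cauchy–Schwarz inequality gives $1\le\mathrm{Var}(V_0)\,e_i^{\mathrm T}\Sigma^{-1}e_i$. Hence, $t_0\le1$.

Let $T\sim N(t_0,\ t_0^2/(8\ell))$ be independent of $V$, and let $V'=V+Te_i$. The event $\mathcal E=\{t_0/2\le T\le3t_0/2\}$ has probability at least $1-e^{-\ell}\ge1-\epsilon$. The vector $V'$ is normal, and it lies in $\mathcal C$ whenever $V\in\mathcal C$ and $\mathcal E$ occurs. It is therefore admissible.

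The first coordinate of $V'$ has mean $1+t_0$, and the covariance determinant of $V'$ is $(1+1/(8\ell))\det\Sigma$. Thus,

$$H(V')\ge H(V)+\frac1{32\ell}-Dt_0.$$

Since $F(V')\ge F(V)$, we obtain

$$\mathrm E[W(V')-W(V)]\ \ge\ \frac\tau{32\ell}-\frac{t_0}{16\kappa}. \tag{10}$$

We now bound the same expectation from above. The complement of $\mathcal E$ contributes at most $40\ell\epsilon$. If $V\notin\mathcal C$, then $W(V')\le W(V)$. On $\mathcal E\cap\{V\in\mathcal C\}$ we apply (7) with $\lambda=T/(V_0+T)$, and we use two estimates.

First, the event $\mathcal E\cap\{V\in\mathcal C,\ V_0\le2\}$ has probability at least $0.8(1-\epsilon)\ge5/8$, and $\lambda\ge t_0/5$ on it. Hence, the term $-\lambda/(2\kappa)$ contributes at most $-t_0/(16\kappa)$.

Second, let $\eta_i=(\mathrm E[\rho_i(V)^2])^{1/2}$. The likelihood ratio of $V+te_i$ with respect to $V$ has second moment $e^{t^2/t_0^2}$. By the Cauchy–Schwarz inequality,

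$$\mathrm E[\rho_i(V+te_i)]\le e^{9/8}\eta_i\le4\eta_i\qquad\text{for }0\le t\le3t_0/2.$$

Also, $\mathrm E[\rho_i(V)]\le\eta_i$. Combining these bounds gives

$$\mathrm E[W(V')-W(V)]\ \le\ -\frac{t_0}{16\kappa}+\zeta+41\ell\epsilon+20\ell\,\eta_i. \tag{11}$$

The terms in $t_0$ cancel between (10) and (11). We have $\tau/(32\ell)\ge2^{-10}/(\kappa d\ell)$. By assumption, each of $\zeta$ and $41\ell\epsilon$ is at most $2^{-12}/(\kappa d\ell)$. Therefore,

$$\eta_i\ge\frac{2^{-11}}{20\kappa d\ell^2}\ge\frac2K\qquad\text{for every }i\in S_a. \tag{12}$$

**Step 4: From probability to volume.** Let $A=\{x\in\Omega:u(x)\le Ks(x)/\sqrt q\}$. The sum $\sum_{i\in S_a}w_i\rho_i(y)^2$ is at most $q$ everywhere, and it vanishes outside $\mathcal C$. If $y\in\mathcal C$ and $x=\psi(y)\notin A$, it is at most $s^2(x)/u^2(x)<q/K^2$.

The vector $V$ does not depend on $i$. Hence, (12) gives

$$\frac{4q}{K^2}\le\mathrm E\sum_{i\in S_a}w_i\rho_i(V)^2\le\frac q{K^2}+q\Pr\{V\in\mathcal C,\ \psi(V)\in A\}.$$

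The last probability is thus at least $3/K^2$. By Chebyshev's inequality, $\Pr\{V_0>1+K\}\le1/K^2$. Apply (8) with $r=1+K\le n$, and use (9):

$$\mathrm{vol}(A)\ge\frac2{K^2}\,e^{H(V)}n^{-D}\ge\exp\{-64\kappa D\ell-(D+2)\ell\}\ge e^{-132\kappa d\ell}.\qquad\square$$
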